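# Minimal Repair for Conditional Independence: Sharp Approximation Thresholds for Binary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data can be made fair by inserting and deleting tuples until the label is conditionally independent of the inadmissible attributes. Finding a minimal such repair is NP-hard when both sides of the independence have large domains. In fairness applications, however, the label is usually binary. We determine the complexity of this case. If the $N$ tuples are listed, a minimal repair can be found with $O(N\log N)$ arithmetic operations. If the data is given by counts, the problem is NP-hard for a single $2\times2$ table, and its approximation threshold is $N^{1/3}$: ratio $O(N^{1/3+\varepsilon})$ is achievable in polynomial time, and ratio $N^{1/3-\varepsilon}$ is not unless $\mathrm{NP}=\mathrm{ZPP}$. If only deletions are allowed, the threshold is $N^{1/2}$ unless $\mathrm P=\mathrm{NP}$. Both lower bounds hold for databases with four distinct tuples.

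## 1 Introduction

In 1978, United States federal agencies adopted the four-fifths rule for detecting adverse impact in hiring. For two groups, the rule needs only four numbers: how many applicants from each group were accepted, and how many were rejected. Such a table is the smallest dataset on which discrimination can be measured.

Salimi, Rodriguez, Howe and Suciu [15] proposed removing discrimination by *database repair*. Their system, Capuchin, seeks the fewest tuple insertions and deletions that make a conditional independence (CI) hold exactly. Vologdin, Tao and Gilad [16] use the size of this repair as a measure of unfairness, and replace it by a MaxSAT proxy for computational reasons. The repair problem is intractable in general, but what happens for the smallest dataset? *Given four counts, can one efficiently find the nearest fair table?*

**Example 1.1.** Let rows be groups and columns be labels. A table satisfies independence exactly when its determinant is zero. Consider

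$$M=\begin{pmatrix}151404&1507\\1507&15\end{pmatrix},\qquad X=\begin{pmatrix}151403&1509\\1505&15\end{pmatrix}=\begin{pmatrix}503\\5\end{pmatrix}\begin{pmatrix}301&3\end{pmatrix}.$$

With fractional counts, deleting less than $10^{-4}$ of a tuple would repair $M$. With whole tuples, a cheap repair must keep the entry $15$ and change the off-diagonal entries to $1507\pm x$, where $x^2\equiv1507^2\pmod{15}$. The least root is $x=2$, which gives $X$ at cost $5$. Finding the minimal repair has factored $15$.

We show that the answer is no, and we determine how closely the minimum can be approximated. Figure 1 summarizes the results, which cover binary labels with any number of groups.

| Updates | Tuples listed | Counts given: ratio achieved | Counts given: ratio excluded, even for $2\times2$ |
|---|---|---|---|
| Insert and delete | exact, $O(N\log N)$ | $O(N^{1/3+\varepsilon})$ | $N^{1/3-\varepsilon}$, unless NP = ZPP |
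| Delete only | exact, polynomial | $O(N^{1/2+\varepsilon})$ | $N^{1/2-\varepsilon}$, unless P = NP |

*Figure 1: Repair for a binary label. With a bounded number of groups, the achieved ratios hold with $\varepsilon=0$.*

Our contributions are:

- A near-linear exact algorithm for listed data.
- Approximation algorithms for count data. The main one finds a repair within a cube-root factor of the minimum, without factoring integers.
- A deterministic proof that finding the nearest singular $2\times2$ integer matrix in entrywise $\ell_1$ distance is NP-hard.
- Lower bounds that match the exponents of both approximation algorithms.

Section 2 gives definitions and earlier work. Section 3 presents the algorithms, Section 4 the lower bounds, and Section 5 their interpretation. All proofs are in the Appendix.

## 2 Preliminaries

We use the bag formulation of repair [15, Sec. 4.3], [16, Def. 3.5]. The constraint is a saturated CI $(Y\perp\!\!\!\perp\mathbf I\mid\mathbf A)$. Here $Y$ is a binary label, $\mathbf A$ is the set of admissible attributes, and $\mathbf I$ contains all other attributes. Each value of $\mathbf A$ gives a contingency table, and the CI holds exactly when every such table has rank at most one. Costs add over tables, so it suffices to treat one.

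A *table* is a matrix $M\in\mathbb Z_{\ge0}^{m\times2}$ without zero rows. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm and $\|\cdot\|$ for the Euclidean or Frobenius norm, and put $N=\|M\|_1$.

A *repair* is a matrix $X\in\mathbb Z_{\ge0}^{m\times2}$ of rank at most one, and its *cost* is $\|X-M\|_1$. It is a *subset repair* if $X\le M$ entrywise. The minimum costs are $\mathrm{opt}(M)$ and $\mathrm{opt}^-(M)$, respectively. We assume that $M$ has rank two, so both are at least $1$. Counts are written in binary, so *polynomial time* means polynomial in $m$ and $\log N$.

An integer vector is *primitive* if its entries have greatest common divisor $1$. Every integer matrix of rank one equals $uv^\top$, where $u$ is a primitive vector spanning its column space and $v$ is integral. Taking absolute values entrywise preserves rank one and does not increase the distance to $M$. Hence nonnegativity can be ignored in the definition of $\mathrm{opt}$.

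### 2.1 Background on Repair and Rank-One Approximation

**Large domains.** Optimal subset repairs for functional dependencies obey a complexity dichotomy [13]. For a CI, repairing a $0/1$ table is rank-one binary matrix approximation, which is NP-hard when both dimensions grow [7]. Rank-one $\ell_1$ approximation over the reals has an approximation scheme [2], and integer factors have been computed heuristically [5]. None of these results determines the complexity of integer tables with two columns.

**Number theory.** Our problem is related to finding approximate common divisors, where lattice methods recover solutions with sufficiently small error [8, 3]. Manders and Adleman [14] proved that deciding whether a small modular square root exists is NP-complete. Adleman and Manders [1] proved hardness of divisor problems with congruence conditions under nondeterministic and randomized reductions; see [11, Sec. 1.1]. Section 4 builds on both ideas.

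### 2.2 Background on Integer Programming

Consider a bounded set in fixed dimension, defined by convex inequalities of degree at most two with rational coefficients. In polynomial time one can find an integer point in it or report that none exists [12, 10]. By repeating this with added linear inequalities, one obtains integer points of the set that span the affine hull of all its integer points. We also use polynomial-time linear algebra over $\mathbb Z$.

## 3 Repairing Data with a Binary Label

### 3.1 Exact Repair for Listed Data

A repair is determined by a pattern of label counts and one multiplier per row. Each row can usefully take part in only a limited range of patterns, which gives the following bound.

**Proposition 3.1.** *A minimal repair can be computed with $O(N\log N)$ arithmetic operations, and a minimal subset repair with $O(mN^2)$.*

### 3.2 Subset Repair via Rounding

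For count data, we first optimize with fractional counts and then round both factors.

**Theorem 3.2.** *A subset repair of cost at most $\mathrm{opt}^-(M)+5\sqrt{mN}$ can be computed in polynomial time.*

### 3.3 Repair via Lattices

When insertions are allowed, we can do better than a square root. We replace $M$ by a nearby rational matrix $\tilde M$ of rank one, and guess a bound $R$ on its distance to an integer solution. If the label proportions are close to a fraction with a small denominator, rounding suffices. Otherwise, integer linear images of the solution lie in regions so thin that their lattice points are collinear. Thin regions are used similarly in searches for rational points near curves [6].

Let $\sigma=\|\tilde M\|$, and let $\ell$ be the column space of $\tilde M$. For nonzero $u\in\mathbb Z^m$, let $\mathrm{Round}(u)$ be the matrix $uv^\top$, $v\in\mathbb Z^2$, nearest to $\tilde M$. It is found by rounding $\tilde M^\top u/\|u\|^2$.

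For $2\times2$ matrices, define

$$\langle U,V\rangle=U_{11}V_{22}+U_{22}V_{11}-U_{12}V_{21}-U_{21}V_{12},$$

so that $\det(U+V)=\det U+\langle U,V\rangle+\det V$. We apply $\det$ and $\langle\cdot,\cdot\rangle$ to $m\times2$ matrices with columns in a given plane by using orthonormal coordinates.

**Algorithm 1.** *Input:* a rational rank-one matrix $\tilde M$, and integers $N\ge\sigma$ and $R\ge1$. Put $Q=8R\lceil N^{1/3}\rceil$ and $\Delta=N/Q^2$.

1. Find a primitive $w\in\mathbb Z^2$ with $q:=\|w\|\le2Q$ and $H:=\|\tilde Mw\|\le\sigma/Q$. Choose a basis $e,e'$ of $\mathbb Z^2$ with $e\cdot w=0$ and $e'\cdot w=1$. If $H\le qQ$, return the matrix $ue^\top$, $u\in\mathbb Z^m$, nearest to $\tilde M$.

2. Put $\rho=2HR/\sigma$ and compute the arithmetic progression
$$\mathcal N=\{y\in\mathbb Z^m:\ \|y-\tilde Mw\|\le qR,\ \operatorname{dist}(y,\ell)\le\rho\}.$$
If it lies on a line through the origin, return $\mathrm{Round}(u)$ for a primitive $u$ on that line. Otherwise take consecutive terms $y,y+g$. Extend $g$ to a basis $g,g'$ of $\mathbb Z^m\cap\operatorname{span}(y,g)$ such that $y=b_0g+Dg'$ with $D\ge1$.

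3. If $D>\Delta$, return $\mathrm{Round}(kg+g')$, where $k$ is an integer nearest to $b_0/D$.

4. Let $M'$ be $\tilde M$ with its columns projected orthogonally onto $\operatorname{span}(g,g')$. Define
$$X(a,b,c)=a\,ge^\top+b\,ge'^\top+c\,g'e^\top+D\,g'e'^\top .$$
Find the affine hull of
$$\mathcal P=\{X=X(a,b,c):\ a,b,c\in\mathbb Z,\ \|X-M'\|\le R,\ |\langle M',X\rangle|\le R^2\}.$$
If its dimension is at most one, return a member of $\mathcal P$ with $aD=bc$.

5. The pairs $(b,c)$ occurring in $\mathcal P$ now have the form $(b_1+js,\ c_1+jt)$, with $j\in\mathbb Z$ and $\gcd(s,t)=1$. Let $D_1$ be the largest divisor of $D$ coprime to $s$, and put $D_2=D/D_1$. Among **all** integers $j$ with $D_1\mid b_1+js$ and $D_2\mid c_1+jt$, find the one for which $X(bc/D,b,c)$ is nearest to $\tilde M$. Return that matrix.

The last step is what avoids factoring. An optimal solution may split $D$ between $b$ and $c$ in an unknown way. We impose a split that can be computed by gcds, and bound the resulting loss.

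**Lemma 3.3.** *Suppose an integer matrix $X^*$ of rank at most one satisfies $\|X^*-\tilde M\|\le R$. Then Algorithm 1 is well defined and runs in polynomial time. It returns an integer matrix $X$ of rank at most one with $\|X-\tilde M\|\le3\sqrt m\,Q$.*

**Theorem 3.4.** *A repair of cost $O(mN^{1/3})\cdot\mathrm{opt}(M)$ can be computed in deterministic polynomial time.*

Fix $\varepsilon>0$. If $m\ge N^\varepsilon$, the exact algorithms of Proposition 3.1 run in polynomial time. This removes the dependence on $m$.

**Corollary 3.5.** *For every fixed $\varepsilon>0$, minimal repair has a polynomial-time $O(N^{1/3+\varepsilon})$-approximation, and minimal subset repair has a polynomial-time $O(N^{1/2+\varepsilon})$-approximation.*

## 4 Proving Hardness with Four Distinct Tuples

### 4.1 Reducing Quadratic Congruences to Repair

Example 1.1 generalizes to any modulus. For subset repairs it also gives a large gap, because the condition $X\le M$ places a strict bound on the modular square root.

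**Theorem 4.1.** *For $2\times2$ tables:*

*(a) Given $M$ and $E$, deciding whether $\mathrm{opt}(M)\le E$ is NP-complete.*

*(b) For every fixed $0<\varepsilon<1/4$, it is NP-hard to distinguish $\mathrm{opt}^-(M)\le N^\varepsilon$ from $\mathrm{opt}^-(M)\ge N^{1/2-\varepsilon}$.*

### 4.2 Amplifying the Gap via Units

With insertions allowed, every modular square root gives a repair. To reach the cube-root gap we use a different equation, which has no solution at all in the negative case.

We work in the principal ideal domain $\mathcal O=\mathbb Z[\sqrt2]$. Its units are $\pm\eta^s$ for $s\in\mathbb Z$, where $\eta=1+\sqrt2$. Write $\bar\xi$ for the conjugate of $\xi$, and put

$$\operatorname{Nm}\xi=|\xi\bar\xi|,\qquad h(\xi)=\max(|\xi|,|\bar\xi|).$$

The NP-complete problem Exact Cover [9] asks whether some of the sets $S_1,\dots,S_n\subseteq\{1,\dots,k\}$ partition $\{1,\dots,k\}$. By repeating sets, we may assume that $n\ge k$ and that $n$ exceeds any fixed constant. Put $t=2n^4$ and write $\eta^t=f_0+f\sqrt2$. For $\theta\in\mathcal O$ coprime to $f$, the lattice $L(\theta)=\mathbb Z\theta+f\mathcal O$ has index $f$ in $\mathcal O$ and is preserved by multiplication by $\eta^t$.

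**Lemma 4.2.** *In randomized polynomial time one can compute $\Gamma,\omega\in\mathcal O$, both coprime to $f$, with the following properties.*

*(a) If an exact cover exists, then $\omega=uv$ for some $u,v\in\mathcal O$ with $u\equiv\Gamma\pmod f$ and $h(u)h(v)\le2^{O(n^5)}$.*

*(b) Otherwise, with probability at least $1/2$, no divisor of $\omega$ lies in $L(\Gamma)$.*

We encode $\omega$, multiplied by a huge unit, as a table. The unit makes $N$ as large as we wish, while a suitable divisor continues to give a repair of the same small cost. If there is no such divisor, the cost grows like $N^{1/3}$.

**Theorem 4.3.** *For every fixed $0<\varepsilon<1/6$, there is a randomized polynomial-time reduction from Exact Cover to $2\times2$ tables with the following guarantees. If a cover exists, then always $\mathrm{opt}(M)\le N^\varepsilon$. Otherwise $\mathrm{opt}(M)\ge N^{1/3-\varepsilon}$ with probability at least $1/2$.*

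Distinguishing these cases in polynomial time would give $\mathrm{NP}\subseteq\mathrm{coRP}$, and hence $\mathrm{NP}=\mathrm{ZPP}$. Both exponents in Corollary 3.5 are therefore optimal.

**Corollary 4.4.** *Fix $\varepsilon>0$. On $2\times2$ tables, minimal repair has no polynomial-time $N^{1/3-\varepsilon}$-approximation unless $\mathrm{NP}=\mathrm{ZPP}$. Minimal subset repair has no polynomial-time $N^{1/2-\varepsilon}$-approximation unless $\mathrm P=\mathrm{NP}$.*

## 5 Discussion

**Representation.** The lower bounds need counts that are exponential in the input length. They apply to aggregated data, and show that a dependence on the magnitude of the counts is unavoidable. For a training set stored row by row, Proposition 3.1 computes the exact repair cost without a SAT solver.

**Reweighting.** Suppose fractional counts are allowed. The best repair of rows $(a_i,b_i)$ along a direction $(1,s)$, with $0\le s\le1$, costs $\sum_i|b_i-sa_i|$. A weighted median minimizes this, and swapping columns covers the other directions. The hardness is therefore due entirely to using whole tuples.

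**Multivalued dependencies.** In [15, Sec. 4.1], duplicates are numbered and the resulting set is repaired for a multivalued dependency. This enforces the CI, but it need not give a minimal repair. For example, the table with rows $(4,2)$ and $(2,1)$ already has rank one, yet its numbered set violates the dependency. We therefore work directly with counts.

## 6 Conclusions and Future Work

For a binary label, minimal repair is easy when tuples are listed and hard when they are counted. In the latter case the approximation exponent is $1/3$ with insertions and $1/2$ without them, and four counts already exhibit the full difficulty. Two questions remain: whether Theorem 4.3 has a deterministic reduction, and what the exponents are for labels with three or more values.

## 7 Appendix

### 7.1 Proofs for Section 3

**Proof of Proposition 3.1.** Try both orders of the columns. We may then assume that every row of the repair is a nonnegative integer multiple of one integer vector $(p,s)$, with $p\ge1$ and $0\le s\le p$.

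For a row $(a,b)$, the cost $|a-kp|+|b-ks|$ is nonincreasing for $k\le a/p$ and nondecreasing afterwards. So the best multiplier $k$ is $\lfloor a/p\rfloor$ or $\lceil a/p\rceil$. If $p\ge2(a+b)$, then $k=0$ is optimal and costs $a+b$. Otherwise call the row *active* for $p$. If $m_p$ rows are active for $p$, then $\sum_pm_p\le2N$, and $m_p=0$ for $p\ge2N$.

Fix $p$. The cost of an active row is a piecewise linear function of $s$ with $O(1)$ pieces. Sorting the breakpoints and sweeping minimizes the total over integers $s$ in $O(1+m_p\log N)$ operations. Summing over $p\le2N$ proves the first claim.

For subset repairs, try every nonzero $(p,s)\in\{0,\dots,N\}^2$, and give each row its largest feasible multiplier. ∎

**Proof of Theorem 3.2.** Trying both column orders, we may assume that an optimal subset repair has rows parallel to $(1,s)$ with $0\le s\le1$. For the rows $(a_i,b_i)$ of $M$, put $x_i(s)=\min(a_i,b_i/s)$ and $x_i(0)=a_i$. Such a repair keeps at most $F(s)=(1+s)\sum_ix_i(s)$ tuples.

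Between consecutive points of $\{0,1\}\cup\{b_i/a_i\}$, the function $F$ has the convex form $(1+s)(C+C'/s)$ with $C,C'\ge0$. It is continuous on $(0,1]$, and $F(0)\ge\limsup_{s\to0}F(s)$. So its maximum on $[0,1]$ is attained at one of these points, which we can find.

For a maximizing $s$, put $p=\lceil\sqrt{N/m}\rceil$ and output the rows $\lfloor x_i(s)/p\rfloor\,(p,\lfloor sp\rfloor)$. They form a subset repair. Row $i$ keeps at least $(1+s)x_i(s)-2p-x_i(s)/p$ tuples. Since $m\le N$, the total loss is at most $2mp+N/p\le5\sqrt{mN}$. ∎

**Proof of Lemma 3.3.** The distance from $\tilde M$ to the real matrices with columns parallel to $u$ is $\sigma\operatorname{dist}(u,\ell)/\|u\|$. Hence

$$\|\mathrm{Round}(u)-\tilde M\|\le\sigma\operatorname{dist}(u,\ell)/\|u\|+\|u\|.\tag{1}$$

*Step 1.* Let $\beta$ be a unit vector spanning the row space of $\tilde M$. The rectangle $|\beta\cdot w|\le1/Q$, $|\beta^\perp\cdot w|\le Q$ has area $4$. By Minkowski's theorem it contains a nonzero integer point, and hence a primitive one. So a suitable $w$ exists, and Section 2.2 finds one. If the algorithm stops here, its error is at most $H/q+q\sqrt m/2\le2\sqrt m\,Q$.

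Otherwise $qQ<H\le\sigma/Q$. With the definitions of $Q$ and $\Delta$, this gives

$$qQ<H\le Q\Delta,\qquad1\le q\le\Delta,\qquad R^3\Delta\le Q/512,\qquad\rho\le2R/Q.\tag{2}$$

*Step 2.* Every vector within $qR$ of $\tilde Mw$ has norm in $[H/2,2H]$. One such vector is $y^*=X^*w$. It is thus nonzero and spans the column space of $X^*$. It follows that $\sigma\operatorname{dist}(y^*,\ell)/\|y^*\|\le R$, so $y^*\in\mathcal N$.

Put $z=\tilde Mw$, and reorder coordinates so that $|z_1|$ is largest. For $y\in\mathcal N$ and $i>1$,

$$|y_1-z_1|\le qR,\qquad|y_i-(z_i/z_1)y_1|\le2\rho.$$

This parallelogram has area $8qR\rho\le16R^2\Delta/Q<1/2$, so its integer points are collinear. They have distinct first coordinates, because $4\rho<1$. Planar integer programming therefore gives a rational equation $y_i=\lambda_iy_1+\mu_i$ that holds on $\mathcal N$.

Together these equations put $\mathcal N$ on a known rational line. By convexity, $\mathcal N$ consists of the integer points of a segment of that line. It is therefore a computable arithmetic progression with primitive difference.

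If $\mathcal N$ lies on a line through the origin, then $X^*$ is one of the matrices over which $\mathrm{Round}(u)$ minimizes, and the error is at most $R$. Otherwise

$$r:=\|g\|\le2qR,\qquad\operatorname{dist}(g,\ell)\le2\rho.$$

Let $\kappa$ be the area of the parallelogram spanned by $g,g'$. Since these vectors are integral, $\kappa\ge1$. The vectors $y$ and $y+g$ span area $D\kappa$. Both have norm at most $2H$ and lie within $\rho$ of $\ell$, so

$$D\kappa\le4H\rho=8H^2R/\sigma\le8R\Delta.\tag{3}$$

*Step 3.* Let $u=kg+g'$. Then $Du=y+jg$ with $|j|\le D/2$. By (2) and (3),

$$\operatorname{dist}(Du,\ell)\le2D\rho,\qquad\|Du-z\|\le2DqR\le16qR^2\Delta\le H/2.$$

So $\|Du\|\in[H/2,2H]$. If $D>\Delta$, then (1) bounds the error by

$$8DR+2H/D\le64R^2\Delta+2Q\le3Q.$$

*Step 4.* From now on $D\le\Delta$. The columns of $X^*$ lie in the lattice generated by $g,g'$, and $X^*w\in y+\mathbb Zg$. Hence $X^*=X(a^*,b^*,c^*)$ for some integers $a^*,b^*,c^*$. Projection gives $\|X^*-M'\|\le R$. Since $\det X^*=\det M'=0$,

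$$|\langle M',X^*\rangle|=|\det(X^*-M')|\le R^2/2.$$

Thus $X^*\in\mathcal P$. After squaring, both constraints defining $\mathcal P$ are rational convex quadratic inequalities in $a,b,c$, so Section 2.2 applies.

Suppose $\mathcal P$ lies on a line. On that line $aD-bc$ is a polynomial of degree at most two that vanishes at $X^*$. Either it vanishes identically, or we test its at most two roots. In both cases we find a member of $\mathcal P$ of rank at most one. It is within $2R$ of $X^*$, and so within $3R$ of $\tilde M$.

*Step 5: the pairs $(b,c)$ are collinear.* Use the orthonormal bases obtained by Gram–Schmidt from $(g,g')$ and $(e,e')$. In these bases, the only nonzero entry of $ge^\top$ is its $(1,1)$ entry, which equals $qr$. Every $X(a,b,c)$ has the same $(2,2)$ entry,

$$X^*_{22}=\frac{D\kappa}{qr}\le8R\Delta\le Q/4.$$

The second column of $X^*$ has norm $\|y^*\|/q\ge Q/2$. Hence $|X^*_{12}|\ge Q/4$.

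Let $Z$ be the difference of two members of $\mathcal P$, and let $\delta b,\delta c$ be the differences of their parameters $b,c$. Then

$$Z_{12}=\frac rq\,\delta b,\quad Z_{21}=\frac{q\kappa}r\,\delta c,\quad Z_{22}=0,\quad\|Z\|\le2R,\quad|\langle X^*,Z\rangle|\le4R^2.\tag{4}$$

The last bound follows from $|\langle M',Z\rangle|\le2R^2$ and $|\langle X^*-M',Z\rangle|\le R\|Z\|$.

Put $\lambda(Z)=X^*_{12}Z_{21}+X^*_{21}Z_{12}$. This equals $X^*_{22}Z_{11}-\langle X^*,Z\rangle$, so $|\lambda(Z)|\le20R^2\Delta$. For any two such differences $Z,Z'$,

$$\kappa\,|\delta b\,\delta c'-\delta b'\,\delta c|=\frac{|Z_{12}\lambda(Z')-Z'_{12}\lambda(Z)|}{|X^*_{12}|}\le\frac{320R^3\Delta}Q<1.$$

Since $\kappa\ge1$, the integer $\delta b\,\delta c'-\delta b'\,\delta c$ is zero, as claimed.

*Step 5: the error.* As $\mathcal P$ is not collinear, it has two linearly independent differences $Z,Z'$. Their $(b,c)$-parts are $J(s,t)$ and $J'(s,t)$ with $(s,t)$ primitive, and they are not both zero. We may assume $J\ge\max(1,|J'|)$. Then $JZ'-J'Z$ is a nonzero integer multiple of $ge^\top$, so

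$$qr\le4JR.\tag{5}$$

The number $D_1$ is computable by repeated gcds. Every prime factor of $D_2$ divides $s$, so $D_2$ is coprime to both $t$ and $D_1$. The two divisibility conditions therefore define one residue class of $j$ modulo $D$.

For $j$ in this class, $D\mid bc$, so $X_j:=X(bc/D,b,c)$ is an integer matrix of rank one. The function $\|X_j-\tilde M\|^2$ is a polynomial of degree at most four in $j$. We minimize it over the class by checking the members adjacent to its real critical points.

Let $j^*$ be the parameter of $X^*$, and choose $j$ in the class with $|j-j^*|\le D$. Put $\mu=(j-j^*)/J$ and $W=X^*+\mu Z$. By (4),

$$\|W-X^*\|\le2RD,\qquad|\det W|\le4R^2|\mu|+2R^2\mu^2.$$

The matrices $X_j$ and $W$ have the same $b$ and $c$, so they differ only in the $(1,1)$ entry. Since $\det X_j=0$, inequality (5) gives

$$\|X_j-W\|=\frac{|\det W|}{X^*_{22}}\le\frac{4JR}D\left(\frac{4R^2D}J+\frac{2R^2D^2}{J^2}\right)\le24R^3D.$$

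Hence $\|X_j-\tilde M\|\le27R^3\Delta\le Q$. The returned matrix is at least this close. ∎

**Proof of Theorem 3.4.** We obtain $\tilde M$ by the rank-one case of volume sampling [4]. Let $M_i$ be the rows of $M$, and let $\sigma_1\ge\sigma_2$ be its singular values. Let $\tilde M^{(i)}$ be the result of projecting all rows onto $\mathbb RM_i$. By Cauchy–Binet,

$$\sum_i\|M_i\|^2\,\|M-\tilde M^{(i)}\|^2=\sum_{i,j}\det(M_i,M_j)^2=2\sigma_1^2\sigma_2^2.$$

Since $\sum_i\|M_i\|^2\ge\sigma_1^2$, the best of these projections, $\tilde M$, satisfies $\|M-\tilde M\|\le\sqrt2\,\sigma_2\le\sqrt2\,\mathrm{opt}(M)$. Also $\|\tilde M\|\le N$, and a minimal repair is within $3\,\mathrm{opt}(M)$ of $\tilde M$.

Run Algorithm 1 for every power of two $R\le6N$, abandoning any run in which a step fails. Take entrywise absolute values of the outputs and return the cheapest. One run has $3\,\mathrm{opt}(M)\le R<6\,\mathrm{opt}(M)$. By Lemma 3.3, its cost is at most

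$$\sqrt{2m}\,\bigl(3\sqrt m\,Q+\sqrt2\,\mathrm{opt}(M)\bigr)=O(mN^{1/3})\cdot\mathrm{opt}(M).\qquad∎$$

### 7.2 Proofs for Section 4

**Proof of Theorem 4.1.** We use the following form of the theorem of Manders and Adleman [14]. Given integers $d\ge3$, $b_0$ and $1\le J<d$, it is NP-hard to decide whether

$$x^2\equiv b_0^2\pmod d\quad\text{for some integer }x\text{ with }|x|\le J.\tag{6}$$

For completeness, here is a reduction from Partition [9], with positive weights $w_1,\dots,w_n$. Put $W=2\sum_iw_i$. Let $p_i$ be the least power of the $i$-th odd prime that is at least $3nW$. Choose $t_i$ coprime to $p_i$ with $|t_i-p_iw_i/W|\le1$, and set

$$d=\prod_ip_i,\qquad b_0=\sum_it_id/p_i,\qquad J=\lfloor d/(3W)\rfloor.$$

Since $b_0$ is a unit modulo each $p_i$, the square roots of $b_0^2$ are exactly $x\equiv\sum_i\pm t_id/p_i\pmod d$. For each choice of signs, $\sum_i\pm t_i/p_i$ is within $1/(3W)$ of $\sum_i\pm w_i/W$. The latter is either zero or at distance at least $1/W$ from $\mathbb Z$. Thus (6) holds exactly when a partition exists.

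Now choose $b\equiv b_0\pmod d$ with $b\ge20d^2$, and put $a=\lceil b^2/d\rceil$. Define

$$M=\begin{pmatrix}a&b\\b&d\end{pmatrix},\quad M^-=\begin{pmatrix}a&b+J\\b+J&d\end{pmatrix},\quad X_x=\begin{pmatrix}(b^2-x^2)/d&b+x\\b-x&d\end{pmatrix}.$$

The matrix $X_x$ is singular, and it is integral exactly when $x^2\equiv b_0^2\pmod d$.

(a) The distance from $X_x$ to $M$ is $c(x)=2|x|+x^2/d+a-b^2/d$. It increases strictly with $|x|$, and $c(J)\le3d$. Suppose a repair has cost at most $3d$ and has rows $(a+z,\,b+x)$ and $(b+y,\,d+k)$. Its determinant gives

$$0=ak-b(x+y)+(ad-b^2+dz+zk-xy).$$

The last bracket has absolute value at most $13d^2<b$. Also $b|x+y|+b\le4db<a$. Hence $k=0$, and then $x+y=0$, so the repair is $X_x$. Therefore $\mathrm{opt}(M)\le\lfloor c(J)\rfloor$ exactly when (6) holds. Membership in NP is immediate.

(b) If (6) holds, then $X_x$ is a subset repair of $M^-$ of cost at most $3d$.

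Conversely, suppose a subset repair has cost at most $E=b/(4d)$ and has rows $(a',\,b+x)$ and $(b+y,\,d')$. Then $-E\le x,y\le J$ and $a-E\le a'\le a$. If $d'<d$, then

$$a'd'\le b^2+d-b^2/d<b^2-b^2/(2d)\le(b+x)(b+y),$$

contradicting singularity. So $d'=d$, and

$$b^2-b/4\le(b+x)(b+y)<b^2+d.$$

If $x+y\le-1$, the product is at most $(b-\frac12)^2$, which is too small. Thus $x+y\ge0$, and so $|x|,|y|\le J$. If $x+y\ge1$, the product is at least $b^2+b-J^2$, which is too large. Hence $y=-x$, and (6) holds.

The two cases are therefore $\mathrm{opt}^-(M^-)\le3d$ and $\mathrm{opt}^-(M^-)>b/(4d)$, while $b\le N\le b^2$. Taking $b\ge(4d)^{1/\varepsilon}$ with polynomial bit length gives the stated gap. ∎

**Proof of Lemma 4.2.** Call a nonzero $\xi\in\mathcal O$ *balanced* if $h(\xi)^2\le3\operatorname{Nm}\xi$. Multiplication by $\eta$ scales $|\xi/\bar\xi|$ by $\eta^2$, so every nonzero element has a balanced associate. There are $O(z)$ balanced elements of norm at most $z$.

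*Construction.* Let $p_1,\dots,p_k$ be the smallest primes congruent to $7$ modulo $8$ that do not divide $f$. Since $f$ has $O(n^4)$ prime factors, the prime number theorem for this progression gives $p_j\le n^{O(1)}$. Each $p_j$ splits as $\pm\gamma_j\bar\gamma_j$, where $\gamma_j$ and $\bar\gamma_j$ are nonassociate primes of $\mathcal O$. Find balanced $\gamma_j$ by exhaustive search, and put

$$\Gamma=\prod_j\gamma_j,\qquad\Gamma_i=\prod_{j\in S_i}\gamma_j,\qquad p=\prod_jp_j,\qquad F=fp.$$

Let $\rho_i\in\mathcal O$ have coordinates in $[0,F)$ and satisfy $\rho_i\equiv\Gamma_i\pmod f$ and $\rho_i\equiv1\pmod p$. Choose all $x_i,y_i$ independently and uniformly from $\{0,\dots,F-1\}$, and set

$$\pi_i=\rho_i+F(x_i+y_i\sqrt2),\qquad\omega=\prod_i\pi_i.$$

Each $\pi_i$ is coprime to $F$, with $h(\pi_i)\le3F^2$ and $\operatorname{Nm}\pi_i\le2F^4$. If $I$ indexes an exact cover, then $u=\prod_{i\in I}\pi_i$ and $v=\prod_{i\notin I}\pi_i$ prove (a).

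For (b), we must rule out unintended divisors that arise by splitting the $\pi_i$.

*Counting divisors.* Let $\delta$ be balanced with $\operatorname{Nm}\delta\le2F^2$. Then

$$\Pr[\delta\mid\pi_i]=O(1/\operatorname{Nm}\delta).\tag{7}$$

Indeed, the probability is zero unless $\delta$ is coprime to $F$. In that case $x_i+y_i\sqrt2$ must lie in one coset of $\delta\mathcal O$. This lattice has index $\operatorname{Nm}\delta$ and a basis $\delta,\delta\sqrt2$ of length $O(F)$. So the coset has $O(F^2/\operatorname{Nm}\delta)$ points in the sampling box.

In any factorization of $\pi_i$ into two factors, one has norm at most $2F^2$. By (7), the expected number of divisors of $\pi_i$, up to units, is $O(\log F)$.

*Excluding large splits.* For $\xi$ coprime to $f$, let $[\xi]$ be its class in $(\mathcal O/f\mathcal O)^\times/(\mathbb Z/f\mathbb Z)^\times$. Then $[\bar\xi]=[\xi]^{-1}$ and $[\eta]^t=1$. Moreover, $[\xi]=[\theta]$ exactly when $\xi\in L(\theta)$.

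A sublattice of $\mathbb Z^2$ of index $f$ has $O(\sqrt z+z/f)$ points in a disc of radius $O(\sqrt z)$, for $z\ge1$. To see this, note that the points are either collinear or can be triangulated by triangles of area at least $f/2$. Put $\Theta=4^{n^2}$. Summing over dyadic ranges of the norm, we obtain for each fixed class

$$\sum_{\substack{\delta\text{ balanced, in the class}\\\Theta<\operatorname{Nm}\delta\le2F^2}}\frac1{\operatorname{Nm}\delta}=O\!\left(\Theta^{-1/2}+\frac{\log F}f\right)=O(2^{-n^2}).\tag{8}$$

Call the outcome *bad* if there are divisors $\delta_i\mid\pi_i$ with $[\prod_i\delta_i]=[\Gamma]$ such that, for some $i$, both $\delta_i$ and $\pi_i/\delta_i$ have norm above $\Theta$.

Fix this index $i$. Condition on the other $\pi_j$, and fix their divisors up to units. Since $[\pi_i]=[\Gamma_i]$ is not random, each of $[\delta_i]$ and $[\pi_i/\delta_i]$ must lie in a fixed coset of the subgroup generated by $[\eta]$. So the factor of smaller norm has a balanced associate in one of at most $2t$ fixed classes. By (7) and (8), such a factor exists with probability $O(t2^{-n^2})$.

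By independence and a union bound, the probability of a bad outcome is at most

$$n\cdot\bigl(O(\log F)\bigr)^{n-1}\cdot O(t2^{-n^2})=2^{O(n\log n)-n^2}\le1/2.$$

*Extracting a cover.* Suppose the outcome is not bad and some $u\in L(\Gamma)$ divides $\omega$. Then $u$ is coprime to $f$, so $[u]=[\Gamma]$. By unique factorization, $u=\prod_i\delta_i$ with $\delta_i\mid\pi_i$.

Let $I=\{i:\operatorname{Nm}(\pi_i/\delta_i)\le\Theta\}$. For $i\in I$, let $\theta_i$ be a balanced associate of the conjugate of $\pi_i/\delta_i$. For $i\notin I$, let $\theta_i$ be a balanced associate of $\delta_i$. As the outcome is not bad, every $\theta_i$ has norm at most $\Theta$. For some integer $s$ with $|s|\le t/2$, the element

$$\xi=\eta^s\,\bar\Gamma\prod_{i\in I}\Gamma_i\prod_{i=1}^n\theta_i$$

has trivial class, so its $\sqrt2$-coordinate is divisible by $f$. For large $n$, however, $h(\xi)\le\eta^{t/2}2^{O(n^3)}<f$. That coordinate is therefore zero, and $\xi\in\mathbb Z$.

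Consequently $\gamma_j$ and $\bar\gamma_j$ divide $\xi$ to the same power. The $\theta_i$ are coprime to $p$, so these powers are $|\{i\in I:j\in S_i\}|$ and $1$, respectively. Thus $I$ indexes an exact cover, which proves (b). ∎

**Proof of Theorem 4.3.** Take $\Gamma$ and $\omega$ from Lemma 4.2, and choose $\Gamma'\in\mathcal O$ with $\Gamma\Gamma'\equiv\omega\pmod f$. Compute bases $u_1,u_2$ of $L(\Gamma)$ and $v_1,v_2$ of $L(\Gamma')$. Define an invertible linear map on real $2\times2$ matrices by

$$\Phi(X)=\begin{pmatrix}u_1&u_2\\\bar u_1&\bar u_2\end{pmatrix}X\begin{pmatrix}v_1&v_2\\\bar v_1&\bar v_2\end{pmatrix}^{\!\top}.$$

It preserves rank. For integer $X$,

$$\Phi(X)=\begin{pmatrix}\varphi(X)&\psi(X)\\\overline{\psi(X)}&\overline{\varphi(X)}\end{pmatrix},\qquad\varphi(X)=\sum_{i,j}X_{ij}u_iv_j,\qquad\psi(X)=\sum_{i,j}X_{ij}u_i\bar v_j.$$

Singular integer matrices are outer products of integer vectors. So they are exactly the matrices with $(\varphi,\psi)=(uv,u\bar v)$ for some $u\in L(\Gamma)$ and $v\in L(\Gamma')$.

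*The table.* The image of $\varphi$ is an additive group containing $\Gamma\Gamma'$, $f\Gamma\mathcal O$ and $f^2\mathcal O$. Since $\Gamma$ is coprime to $f$, it contains $f\mathcal O$, and hence $\omega$. Solve for an integer matrix $M_0$ with $\varphi(M_0)=\omega$, and put $\psi_0=\psi(M_0)$.

The matrix $C=\Phi^{-1}(\operatorname{diag}(1,0))$ has rank one. Its entries are a common nonzero multiple of the numbers $\pm\bar u_i\bar v_j$, so none is zero. Fix $P=2^{n^{O(1)}}$ that bounds all of the following:

- $h(\omega)$, $h(\psi_0)$, and the bound in Lemma 4.2(a);
- the $\ell_1$ operator norms of $\Phi$ and $\Phi^{-1}$;
- the numbers $1/|C_{ij}|$.

Since $\operatorname{Nm}\omega\ge1$, we also have $|\omega|\ge1/P$.

Let $s$ be a positive multiple of $t$, to be chosen below, and put $\Omega=\eta^{2s}$. Let $T_1,T_2$ be the integer matrices of multiplication by $\eta^s$ in the two bases. Define $M=T_1M_0T_2^\top$. As $s$ is even, $\bar\eta^{\,s}=\eta^{-s}$, so

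$$\Phi(M)=\begin{pmatrix}\Omega\omega&\psi_0\\\bar\psi_0&\bar\omega/\Omega\end{pmatrix}.$$

It follows that

$$\Omega/P^2\le\|M\|_1\le4P^2\Omega,\qquad\|M-\Omega\omega C\|_1\le3P^2.$$

For $\Omega>3P^4$, the matrix $M$ has the same sign pattern as the rank-one matrix $\omega C$. Negating suitable rows and columns then makes it positive, and we output that table. These sign changes preserve both $\|M\|_1$ and the distance to the set of singular integer matrices. It therefore suffices to bound this distance for $M$.

*A cover exists.* Take $u,v$ from Lemma 4.2(a). Then $u\in L(\Gamma)$, and $v\equiv\Gamma'\pmod f$ lies in $L(\Gamma')$. The pair $\eta^su,\eta^sv$ gives a singular integer matrix $X$ with $\varphi(X)=\Omega\omega$ and $\psi(X)=u\bar v$. Hence $\|\Phi(X-M)\|_1\le4P$, and $\|X-M\|_1\le4P^2$.

*No divisor of $\omega$ lies in $L(\Gamma)$.* Let $X$ be any singular integer matrix, and put $E=\|X-M\|_1$. The element $\varphi(X)$ is a multiple of a member of $L(\Gamma)$, and $\Omega$ is a unit. So $\theta=\varphi(X)-\Omega\omega$ is a nonzero element of $\mathcal O$. In particular $E\ge1$. From $|\theta|\le PE$ and $\operatorname{Nm}\theta\ge1$ we get $|\bar\theta|\ge1/(PE)$.

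If $E\le\Omega/(2P^2)$, then

$$|\varphi(X)|\ge\frac\Omega P-PE\ge\frac\Omega{2P},\qquad\bigl|\overline{\varphi(X)}\bigr|\ge\frac1{PE}-\frac P\Omega\ge\frac1{2PE}.$$

Since $\det\Phi(X)=0$,

$$\frac\Omega{4P^2E}\le\operatorname{Nm}\varphi(X)=\operatorname{Nm}\psi(X)\le(P+PE)^2\le4P^2E^2.$$

Thus $E^3\ge\Omega/(16P^4)$. The same bound is immediate if $E>\Omega/(2P^2)$.

Finally, $P$ does not depend on $s$. Choose $s$ polynomial in $n$ with $\Omega\ge(2P)^{10/\varepsilon}$. Because $\Omega/P^2\le N\le4P^2\Omega$, we have

$$4P^2\le N^\varepsilon,\qquad\bigl(\Omega/(16P^4)\bigr)^{1/3}\ge\frac{N^{1/3}}{4P^2}\ge N^{1/3-\varepsilon}.$$

Lemma 4.2 now gives both guarantees. ∎
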